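\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uopt}{u_{opt}}
\newcommand{\Res}{\mathcal{R}}

\title{Noisy TV Minimization on Recurrent Graphs:\\
Small Flat Zones and Size-Independent Convergence\\ at Typical Vertices}
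\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study total variation (TV) denoising on a finite graph when an arbitrary image is observed in Gaussian white noise and the ratio of the regularization parameter to the noise level is fixed. Using the fact that the residual is the divergence of a bounded flow, we prove an inequality that controls the sizes of the flat zones of the minimizer by effective resistances. It follows that the flat zone of a typical vertex has bounded size on every recurrent family of graphs, including all planar graphs of bounded degree. The same holds for graphs that can be cut into pieces of at most $r$ vertices by deleting $o(\sqrt{(\log\log r)/r})$ edges per vertex, and this threshold is sharp. On both kinds of families, if the degrees are bounded, the edge-by-edge dual algorithm converges geometrically outside an arbitrarily small expected fraction of the vertices, at a rate independent of the image and of the size of the graph. Under subexponential volume growth, small flat zones are also necessary for such convergence. The same inequalities show that on both kinds of families the mean magnetization of the Gaussian random field Ising model has no jump, at any temperature.
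\end{abstract}

\section{Introduction}
\subsection{Background}
Denoising is the task of estimating an image from a corrupted observation. Here an image is a real function $f$ on the vertices of a finite connected graph $G=(V,E)$ with $N$ vertices and $M$ edges. The observation is
\begin{equation}\label{eq:model}
u_0=f+\sigma Z,
\end{equation}
where $\sigma>0$ and the $Z(v)$ are independent standard normal variables. On the graph, the total variation (TV) model of Rudin, Osher and Fatemi \cite{ROF} estimates $f$ by the minimizer $\uopt$ of
\begin{equation}\label{eq:rof}
\frac12\sum_{v\in V}\bigl(u_0(v)-u(v)\bigr)^2+t\sum_{(v,w)\in E}|u(w)-u(v)|,
\end{equation}
where $t>0$. We write $\tau=t/\sigma$ throughout.

Niyobuhungiro, Setterqvist, \AA str\"om and Baravdish \cite{NSAB} identified the unit ball of the dual space to $BV$ on a graph with the set of divergences of flows bounded by one. They computed $\uopt$ by optimizing such a flow one edge at a time. They proved convergence, found it to be fast on noisy images, and left its rate for later study. General theory gives a geometric rate that depends on the instance \cite{LuoTseng} and a bound of order $1/k$ on the dual objective after $k$ sweeps \cite{BeckTet}. For related block methods there are explicit geometric rates, which deteriorate polynomially with $N$ \cite{NJJ,ENV}. None of these bounds uses the noise. Without noise no size-independent geometric rate is possible, even on a path (Remark \ref{rem:nonoise}).

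The minimizer tends to be constant on connected sets of vertices, which we call \emph{flat zones}. This is the staircasing effect \cite{Nikolova}. For recent work on the pointwise behaviour of $\uopt$, see \cite{CG,Zhang}. Once the flow around a flat zone has settled, the algorithm runs inside the zone as if the rest of the graph were absent. We are therefore led to ask on which graphs the noise keeps the flat zones small, whatever the image.

For large $\tau$ this is a question about phase transitions. The level sets of $\uopt$ are ground states of an Ising model with external field $u_0$ minus a constant \cite{Chambolle,DarbonSigelle}, so \eqref{eq:model} gives the random field Ising model. Imry and Ma \cite{ImryMa} predicted that in two dimensions any random field removes the jump of the magnetization, and Aizenman and Wehr \cite{AW} proved it. Quantitative bounds followed \cite{Chatterjee,AP}, and then exponential decay of correlations \cite{DingXia,AHP}. In dimensions $d\ge3$ order survives a weak field \cite{Imbrie,DingZhuang}. Flat zones are called avalanches in this literature. Ding, Yang and Zhuang \cite{DYZ} showed that a macroscopic avalanche occurs for $d\ge3$ at weak disorder and does not occur for $d=2$. All these results concern the lattice $\mathbb Z^d$ and a constant image, whereas the reason for working on graphs is to allow irregular domains such as surface meshes.

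\subsection{Summary of main contributions and motivation}
Let $P(v)$ be the flat zone containing $v$. Let $\Res_n(v)$ be the largest effective resistance between $v$ and the complement of a set of at most $n$ vertices containing $v$. Our main result, Theorem \ref{thm:res}, gives
\begin{equation}\label{eq:main}
\sum_{v\in V}\Res_n(v)\,\Prob\bigl(|P(v)|\ge 2n\bigr)^2\le 4\tau^2M,\qquad 1\le n<N,
\end{equation}
for every connected graph and every image. Unbounded resistance is recurrence of the random walk. Thus recurrence excludes order in a random field, as it excludes the breaking of a continuous symmetry in the graph version of the Mermin--Wagner theorem \cite{MerklWagner}. For fixed $\tau$, and uniformly in the image, we prove the following.

\begin{enumerate}
\item On every recurrent family of graphs (Definition \ref{def:rec}), the expected fraction of vertices in flat zones of size at least $n$ tends to zero as $n\to\infty$, uniformly in the graph. On planar graphs of bounded degree it is $O(1/\sqrt{\log n})$ (Corollary \ref{cor:small}).
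\item This fraction also tends to zero if the graphs can be cut into pieces of at most $r$ vertices by deleting $o(\sqrt{(\log\log r)/r})$ edges per vertex (Theorem \ref{thm:sep}). With $O$ in place of $o$ the statement is false, even for bounded degrees (Theorem \ref{thm:example}).
\item On such families, with bounded degrees, the algorithm of \cite{NSAB} converges at a geometric rate independent of $N$, outside an arbitrarily small expected fraction of the vertices. A bounded number of sweeps and one local averaging give the exact value of $\uopt$ at the same vertices (Theorem \ref{thm:conv}). For bounded degrees and subexponential volume growth, this kind of convergence is equivalent to smallness of the flat zones (Corollary \ref{cor:iff}).
\item On the families in items 1 and 2, the mean magnetization of the Gaussian random field Ising model is equicontinuous in the external field, at every fixed temperature (Theorem \ref{thm:ising}). This extends the rounding theorem of \cite{AW} for that model to graphs with no symmetry and no embedding.
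\end{enumerate}

These results concern typical vertices and not every vertex. The bounds decay slowly, and on $\mathbb Z^2$ with a constant image they are much weaker than those of \cite{DingXia,AHP}.

Several ingredients are borrowed. Testing a bounded flow against smoothed noise is in the spirit of the lower bound of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} for random matchings. Gaussian integration by parts was applied to the random field model in \cite{Chatterjee}, and shifting the field on a block goes back to \cite{AW,AP}. What is new is to apply these tools to the residual $u_0-\uopt$. This treats all grey levels at once and brings in the effective resistance.

\subsection{Overview}
Section \ref{sec:notation} collects notation and the facts that we need about graphs and Gaussian variables. Section \ref{sec:main} contains the two inequalities for flat zones, the algorithm and the convergence results. Section \ref{sec:examples} shows that the separator threshold is sharp, compares with other settings and treats the Ising model. Section \ref{sec:conclusion} concludes.

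\section{Notation and definitions}\label{sec:notation}
\subsection{Graph notation and the dual ball}
Graphs are finite, simple and connected, and their edges are oriented arbitrarily. The spaces $S_V$ and $S_E$ of real functions on $V$ and $E$ carry the standard inner product and the Euclidean norm $\|\cdot\|$. For $e=(v,w)$ we put $\grad u(e)=u(w)-u(v)$. The operator $\diver$ is the adjoint of $\grad$, and $\|u\|_{BV}=\|\grad u\|_{\ell^1}$. For $B\subset V$ we write $h(B)=\sum_{v\in B}h(v)$, and $\partial B$ is the set of edges with exactly one end in $B$. The letters $c,C$ denote positive absolute constants, and $C_\Delta$ depends only on a degree bound $\Delta$.

We use two facts from \cite{NSAB}. First,
\begin{equation}\label{eq:ball}
\mathcal B_{BV^*}:=\{\psi\in S_V:\ \langle\psi,\phi\rangle\le\|\phi\|_{BV}\text{ for all }\phi\in S_V\}=\diver\mathcal B_{\ell^\infty},
\end{equation}
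where $\mathcal B_{\ell^\infty}=[-1,1]^E$. Second, $u_0-\uopt$ is the point of $t\mathcal B_{BV^*}$ nearest to $u_0$. Hence $\uopt=u_0-\diver g^*$ for every \emph{optimal flow} $g^*$, that is, every minimizer of
\[
F(g)=\tfrac12\|u_0-\diver g\|^2,\qquad g\in t\mathcal B_{\ell^\infty}.
\]
With $u=u_0-\diver g$, the gradient of $F$ at $g$ is $-\grad u$. So $g\in t\mathcal B_{\ell^\infty}$ is optimal if and only if
\begin{equation}\label{eq:kkt}
g(e)=t\sign\grad u(e)\quad\text{whenever }\grad u(e)\ne0.
\end{equation}

\begin{definition}[\textbf{Flat zones}]
The flat zones are the connected components of the graph with vertex set $V$ and edge set $\{e:\grad\uopt(e)=0\}$. The zone containing $v$ is $P(v)$, and
\[
\theta(n)=\frac1N\sum_{v\in V}\Prob\bigl(|P(v)|\ge n\bigr).
\]
\end{definition}

\subsection{Resistance and separators}
For $n\ge1$ define
\[
\frac1{\Res_n(v)}=\min\bigl\{\|\grad\phi\|^2:\ \phi:V\to[0,1],\ \phi(v)=1,\ |\operatorname{supp}\phi|\le n\bigr\}.
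\]
By the Dirichlet principle this is the resistance in \eqref{eq:main}. It is finite for $n<N$ and infinite for $n\ge N$.

\begin{definition}[\textbf{Recurrent family}]\label{def:rec}
A family of graphs is recurrent if $M/N$ is bounded on it and the following holds. For all $\eta,\rho>0$ there is an $n$ such that, in every graph of the family, at most $\eta N$ vertices have $\Res_n(v)<\rho$.
\end{definition}

The next lemma explains the name. Local limits are taken around a uniformly chosen vertex, as in \cite{BS}.

\begin{lemma}
A family with degrees at most $\Delta$ is recurrent if simple random walk is almost surely recurrent on each of its local limits.
\end{lemma}
\begin{proof}
Otherwise there are $\eta,\rho>0$ and graphs $G_n$ in which $\Res_n<\rho$ at more than a fraction $\eta$ of the vertices. Pass to a subsequence with a local limit rooted at $o$. By recurrence there is almost surely a finitely supported $\phi$ with values in $[0,1]$, $\phi(o)=1$ and $\|\grad\phi\|^2\le1/\rho$. For some $r$, with probability greater than $1-\eta$, there is such a $\phi$ supported within distance $r$ of $o$. This event depends only on the ball of radius $r+1$. It therefore holds at more than a fraction $1-\eta$ of the vertices of $G_n$ for large $n$ in the subsequence. This is a contradiction once $n\ge(\Delta+1)^r$.
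\end{proof}

For example, a family is recurrent if its balls of radius $r\ge1$ have $O(r^2)$ vertices, uniformly. Planar graphs of bounded degree are recurrent by \cite{BS}. We use the following consequence of the quantitative version in \cite[Section 3]{GGN}. In a planar graph with degrees at most $\Delta$, for every $n\ge2$,
\begin{equation}\label{eq:ggn}
\#\{v:\ \Res_n(v)<C_\Delta^{-1}\log n\}\le C_\Delta\, n^{-1/4}N .
\end{equation}

\begin{definition}[\textbf{Separator profile}]
We let $\kappa(r)N$ be the least number of edges whose deletion leaves components of at most $r$ vertices.
\end{definition}

Repeated use of the separator theorem \cite{AST} gives $\kappa(r)=O(r^{-1/2})$ for graphs of bounded degree that exclude a fixed minor.

\subsection{Some Gaussian analysis}
We need three standard facts. Let $Y:S_V\to\R$ be Lipschitz with constant $\ell$.
\begin{itemize}
\item[(G1)] Integration by parts: $\E[Z(v)Y(u_0)]=\sigma\,\E[\partial_vY(u_0)]$.
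\item[(G2)] Concentration: $\Prob(|Y(Z)-\E Y(Z)|\ge s)\le2\exp(-s^2/(2\ell^2))$ for $s>0$.
\item[(G3)] Gebelein's inequality: if $\zeta,\zeta'$ are jointly Gaussian standard variables with correlation $\varrho$, then $|\Cov(\chi(\zeta),\chi(\zeta'))|\le|\varrho|\Var\chi(\zeta)$ for bounded measurable $\chi$.
\end{itemize}
Let $\gamma$ be the standard normal density. For nonempty $B\subset V$ put $\zeta_B=Z(B)/\sqrt{|B|}$ and $\nabla_BY=\sum_{w\in B}\partial_wY$.

\begin{lemma}\label{lem:line}
Let $Y$ be Lipschitz with $\nabla_BY\ge0$ almost everywhere, let $I$ be an interval, and let $\chi\ge0$ be measurable. Then
\[
\E\bigl[\chi(\zeta_B)\,\nabla_BY(u_0)\,\one_{\{Y(u_0)\in I\}}\bigr]\le\frac{\sqrt{|B|}}{\sigma}\,|I|\,\sup(\chi\gamma).
\]
\end{lemma}
\begin{proof}
Write $Z=\zeta_B\one_B/\sqrt{|B|}+Z'$, where $Z'$ is independent of $\zeta_B$. For almost every $Z'$, the quantity $Y(u_0)$ is a nondecreasing Lipschitz function $y(\zeta_B)$, and $y'=\sigma\nabla_BY(u_0)/\sqrt{|B|}$ almost everywhere. The conditional expectation given $Z'$ equals $\sigma^{-1}\sqrt{|B|}\int\chi\gamma\,y'\one_{\{y\in I\}}$, and $\int y'\one_{\{y\in I\}}\le|I|$.
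\end{proof}

\section{Flat zones and iterative TV minimization on the graph}\label{sec:main}
\subsection{A graph specific problem formulation}
We say that a family of graphs has \emph{small flat zones} if, for each fixed $\tau$, we have $\theta(n)\to0$ as $n\to\infty$, uniformly over its graphs and over all images. By scaling, $\sigma$ plays no role once $\tau$ is fixed.

\begin{problem}
Decide from the geometry of a family of graphs whether it has small flat zones.
\end{problem}

Our arguments use only two properties of the map $u_0\mapsto\uopt$. We isolate them because they will be needed for another map in Section \ref{sec:ising}.

\begin{definition}[\textbf{Filter}]
A $t$-filter is a Lipschitz map $U:S_V\to S_V$ such that
\begin{itemize}
\item[(1)] $h-U(h)\in t\mathcal B_{BV^*}$ for all $h\in S_V$;
\item[(2)] almost everywhere, the Jacobian matrix of $U$ is symmetric, has nonnegative entries and has row sums one.
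\end{itemize}
With $K$ the Jacobian at $u_0$, we put
\[
\omega_n(v)=\min_{|B|\le n}\ \sum_{w\notin B}K(v,w)\in[0,1],\qquad
\overline\omega_n=\frac1N\sum_{v\in V}\E\,\omega_n(v).
\]
\end{definition}

Thus $\omega_n(v)$ is the part of the response to a change of $u_0(v)$ that no set of $n$ vertices captures. It vanishes for $n\ge N$. The next formula for the Jacobian is known \cite{TT}, and we include its short proof.

\begin{proposition}\label{prop:jac}
The map $u_0\mapsto\uopt$ is a $t$-filter, and almost surely
\begin{equation}\label{eq:jac}
K(v,w)=\frac{\one_{\{w\in P(v)\}}}{|P(v)|}.
\end{equation}
Consequently $\omega_n(v)=(1-n/|P(v)|)_+$ and $\Prob(|P(v)|\ge2n)\le2\,\E\,\omega_n(v)$.
\end{proposition}
\begin{proof}
The residual is the projection of $u_0$ onto the convex set $t\mathcal B_{BV^*}$. This gives (1) and the Lipschitz property. Fix a sign pattern for $\grad\uopt$. By \eqref{eq:kkt}, the data with this pattern are the sums $u+\diver g$, where $\grad u$ has the pattern and $g$ lies in a fixed face of the cube $t\mathcal B_{\ell^\infty}$. They form a convex set. On this set the zones are fixed, and so are the flows $\pm t$ on the edges between zones. The value of $\uopt$ on a zone $P$ is
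\begin{equation}\label{eq:value}
\frac{u_0(P)-\langle g,\grad\one_P\rangle}{|P|},
\end{equation}
where $\langle g,\grad\one_P\rangle$ is a fixed integer multiple of $t$. So \eqref{eq:jac} holds in the interior of the convex set. Finitely many such sets cover $S_V$, and their boundaries have measure zero. The remaining claims follow from \eqref{eq:jac}.
\end{proof}

\subsection{The resistance inequality}
\begin{theorem}\label{thm:res}
For every graph, every image, every $t$-filter and $1\le n<N$,
\[
\sum_{v\in V}\Res_n(v)\,\bigl(\E\,\omega_n(v)\bigr)^2\le\tau^2M .
\]
In particular \eqref{eq:main} holds.
\end{theorem}
\begin{proof}
Put $\psi=u_0-U(u_0)$, $R_v=\Res_n(v)$, $p_v=\E\,\omega_n(v)$ and $S=\sum_vR_vp_v^2$. Let $\phi_v$ attain the minimum defining $R_v$. We test $\psi$ against the random function
\[
\Phi=\sum_{v\in V}R_v\,p_v\,Z(v)\,\phi_v .
\]
The function $\phi_v$ takes values in $[0,1]$, equals one at $v$ and is supported on at most $n$ vertices. Since $K$ is symmetric with nonnegative entries and row sums one,
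\[
\partial_v\langle\psi,\phi_v\rangle=1-\sum_wK(v,w)\phi_v(w)\ge\omega_n(v).
\]
By (G1) it follows that $\E\langle\psi,\Phi\rangle\ge\sigma S$.

On the other hand $\psi\in t\mathcal B_{BV^*}$, so $\langle\psi,\Phi\rangle\le t\|\Phi\|_{BV}\le t\sqrt M\,\|\grad\Phi\|$. The variables $Z(v)$ are orthonormal, and hence
\[
\E\|\grad\Phi\|^2=\sum_vR_v^2p_v^2\|\grad\phi_v\|^2=S .
\]
We obtain $\sigma S\le t\sqrt{MS}$, that is, $S\le\tau^2M$. Proposition \ref{prop:jac} now gives \eqref{eq:main}.
\end{proof}

\subsection{The separator inequality}
The second criterion does not require large resistances. The total residual on a block is limited by the boundary of the block. So a block on which the noise is unusually large cannot, on average, pass much of its response to the outside. We weight the blocks accordingly and average over many scales.

\begin{theorem}\label{thm:sep}
Let $n\ge27$ and suppose that $\kappa(r)\le a\sqrt{(\log\log r)/r}$ for $n^{1/3}\le r\le n$. Then, for every image and every $t$-filter,
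\[
\overline\omega_n\le3a\tau+C(\log n)^{-1/4}.
\]
\end{theorem}
\begin{proof}
We may assume that $n<N$ and, by enlarging $C$, that $n$ is large. Put
\[
J=\Bigl\lfloor\frac{\log n}{2\log12}\Bigr\rfloor,\qquad
\lambda=\sqrt{\log\log n},\qquad
\chi=\frac{\one_{[-\lambda,\lambda]}}{2\lambda\gamma}.
\]
For a standard normal $\zeta$ we have $\E\chi(\zeta)=1$ and $\E\chi(\zeta)^2\le\sup\chi\le C\sqrt{\log n}$.

For $J\le j<2J$ let $r_j=12^j$, so that $n^{1/3}\le r_j\le n/12$. Delete $\kappa(r_j)N$ edges to leave components of at most $r_j$ vertices, and regard these as blocks. Merge two blocks of size at most $r_j/2$ as long as this is possible. If one such block remains, merge it with any other block. We obtain a partition $\mathcal Q_j$ of $V$ with
\[
\frac{r_j}2<|B|\le\frac{3r_j}2\le n\quad(B\in\mathcal Q_j),\qquad
\sum_{B\in\mathcal Q_j}|\partial B|\le\frac{2a\lambda N}{\sqrt{r_j}} .
\]

For $B\in\mathcal Q_j$ let $Y(h)=\langle h-U(h),\one_B\rangle$. Then $|Y|\le t|\partial B|$ and
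\[
\nabla_BY(u_0)=\sum_{v\in B}\sum_{w\notin B}K(v,w)\ge\sum_{v\in B}\omega_n(v).
\]
Lemma \ref{lem:line} with $I=[-t|\partial B|,t|\partial B|]$ gives
\[
\sum_{v\in B}\E[\chi(\zeta_B)\omega_n(v)]\le\frac{\tau|\partial B|\sqrt{|B|}}{\lambda}.
\]
Let $B_j(v)$ be the block of $\mathcal Q_j$ containing $v$, and put $X_v=J^{-1}\sum_j\chi(\zeta_{B_j(v)})$. Summing over blocks and averaging over $j$, we get
\begin{equation}\label{eq:weighted}
\sum_v\E[X_v\,\omega_n(v)]\le2\sqrt{3/2}\,a\tau N\le3a\tau N .
\end{equation}

It remains to remove the weights $X_v$. For $i<j$ the correlation of $\zeta_{B_i(v)}$ and $\zeta_{B_j(v)}$ is nonnegative and at most
\[
\bigl(|B_i(v)|/|B_j(v)|\bigr)^{1/2}\le(3\cdot12^{i-j})^{1/2}\le2^{i-j}.
\]
By (G3), $\Var X_v\le3J^{-1}\E\chi(\zeta)^2\le C(\log n)^{-1/2}$. Since $\E X_v=1$ and $0\le\omega_n(v)\le1$,
\[
\E\,\omega_n(v)\le\E[X_v\,\omega_n(v)]+\E|X_v-1|\le\E[X_v\,\omega_n(v)]+C(\log n)^{-1/4}.
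\]
Together with \eqref{eq:weighted} this proves the theorem.
\end{proof}

\begin{corollary}\label{cor:small}
Let $\mathcal G$ be a family of graphs that is recurrent or satisfies
\begin{equation}\label{eq:lil}
\sup_{G\in\mathcal G}\kappa(r)=o\Bigl(\sqrt{(\log\log r)/r}\Bigr)\quad\text{as }r\to\infty .
\end{equation}
For fixed $\tau$ we have $\overline\omega_n\to0$, uniformly over $G\in\mathcal G$, all images and all $t$-filters. In particular $\mathcal G$ has small flat zones. For planar graphs with degrees at most $\Delta$ and $n\ge2$,
\begin{equation}\label{eq:planar}
\theta(n)\le C_\Delta\Bigl(\frac{\tau}{\sqrt{\log n}}+n^{-1/4}\Bigr).
\end{equation}
\end{corollary}
\begin{proof}
If at most $\eta N$ vertices have $\Res_n(v)<\rho$, then Theorem \ref{thm:res} and the Cauchy--Schwarz inequality give
\[
\overline\omega_n\le\eta+\tau\sqrt{\frac M{N\rho}} .
\]
This settles the recurrent case. Under \eqref{eq:lil}, Theorem \ref{thm:sep} applies with $a\to0$ as $n\to\infty$. Finally $\theta(2n)\le2\overline\omega_n$ by Proposition \ref{prop:jac}, and \eqref{eq:planar} follows from \eqref{eq:ggn} and the last display.
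\end{proof}

\subsection{Algorithm}
We recall the algorithm of \cite{NSAB}. Fix an enumeration of the edges and a flow $g_0\in t\mathcal B_{\ell^\infty}$. To update the edge $e$, let $u=u_0-\diver g$ be the current image and replace $g(e)$ by the point of $[-t,t]$ nearest to $g(e)+\frac12\grad u(e)$. This minimizes $F$ in the coordinate $e$, so \eqref{eq:kkt} holds at $e$ just after the update. A \emph{sweep} $T$ updates all edges in order. We write
\[
g_k=T^kg_0,\qquad u^{(k)}=u_0-\diver g_k,\qquad y_k=u^{(k)}-\uopt .
\]
In the \emph{parallel version} the edges are properly coloured with $L$ colours and enumerated colour by colour. If the degrees are at most $\Delta$, one can take $L\le2\Delta$.

We add one optional final step. Given $\delta>0$, let $\widehat u^{(k)}$ be obtained by averaging $u^{(k)}$ over each component of the graph with edge set $\{e:|\grad u^{(k)}(e)|\le\delta/2\}$.

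\subsection{Convergence results}
In this subsection all degrees are at most $\Delta$. The first two parts of the next proposition are standard for cyclic coordinate descent \cite{BeckTet}. The third controls the error at all later times simultaneously.

\begin{proposition}\label{prop:sweep}
Let $u_0$ be arbitrary and put $\Gamma_k=F(g_k)-\min F$. Then the following hold.
\begin{itemize}
\item[(1)] $\|g_{k+1}-g_k\|^2\le\Gamma_k-\Gamma_{k+1}$.
\item[(2)] $\Gamma_{k+1}\le2\Delta\|g_{k+1}-g_k\|\,\|g_{k+1}-g^*\|$ for every optimal flow $g^*$.
\item[(3)] For $k\ge1$ let $y_k^*(v)$ be the supremum of $|u(v)-\uopt(v)|$ over $u=u^{(k)}$ and all later current images, including those within a sweep. Then $\|y_k^*\|^2\le C_\Delta t^2N/\sqrt k$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $\xi_k=g_{k+1}-g_k$. The Hessian of $F$ has diagonal entries $2$. Its other entries are $\pm1$ for incident edges and zero otherwise. Exact minimization in the coordinate $e$ therefore lowers $F$ by at least $\xi_k(e)^2$, which gives (1).

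Let $b(e)$ be the derivative of $F$ in the coordinate $e$ just after $e$ is updated. Then $b(e)(g_{k+1}(e)-g^*(e))\le0$. The rest of the sweep changes this derivative by at most the sum of $|\xi_k|$ over the edges incident with $e$. There are fewer than $2\Delta$ of these, so $\|\nabla F(g_{k+1})-b\|\le2\Delta\|\xi_k\|$. By convexity
\[
\Gamma_{k+1}\le\langle\nabla F(g_{k+1}),g_{k+1}-g^*\rangle\le\langle\nabla F(g_{k+1})-b,g_{k+1}-g^*\rangle,
\]
and (2) follows.

For (3) put $\Lambda=16\Delta^2t^2M$. The cube $t\mathcal B_{\ell^\infty}$ has diameter $2t\sqrt M$, so (1) and (2) give $\Gamma_1\le\Lambda$ and $\Gamma_{k+1}+\Gamma_{k+1}^2/\Lambda\le\Gamma_k$. By induction $\Gamma_k\le2\Lambda/k$. Since $\uopt$ is the point of least norm in the convex set $u_0-t\mathcal B_{BV^*}$, we have $\|y_k\|^2\le2\Gamma_k\le4\Lambda/k$.

Let $d_j(v)=\sum_{e\ni v}|\xi_j(e)|$. During the sweep from $g_j$ to $g_{j+1}$, the current value at $v$ stays within $d_j(v)$ of $u^{(j)}(v)$. Also $\|d_j\|^2\le2\Delta\|\xi_j\|^2$, so (1) gives $\sum_{j\ge m}\|d_j\|^2\le4\Delta\Lambda/m$ for $m\ge1$. Hence
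\[
\sum_v\max_{m\le j\le2m}y_j(v)^2
\le\|y_m\|^2+\sum_{j=m}^{2m-1}\|d_j\|\bigl(\|y_j\|+\|y_{j+1}\|\bigr)
\le\frac{4\Lambda}m+\frac{8\Lambda\sqrt\Delta}{\sqrt m}.
\]
Sum this over $m=k,2k,4k,\ldots$ and use $y_k^*(v)\le\sup_{j\ge k}|y_j(v)|+\sup_{j\ge k}d_j(v)$ and $M\le\Delta N$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $u_0$ be given by \eqref{eq:model}, let $n\ge2$ and $0<\varepsilon<1$, and put
\[
\delta=\frac{\varepsilon\sigma}{2\Delta n^2},\qquad k_0=1+\bigl\lceil C_\Delta\tau^4n^{10}\varepsilon^{-6}\bigr\rceil
\]
with $C_\Delta$ large enough. For every image, enumeration and initial flow there is a random set $W\subset V$ with $\E|V\setminus W|\le(\theta(n)+\varepsilon)N$ such that, for all $v\in W$ and all $k\ge k_0$,
\begin{equation}\label{eq:rate}
|u^{(k)}(v)-\uopt(v)|\le\sigma\exp\Bigl(-\frac{k-k_0}{6\Delta^2n^2}\Bigr)
\qquad\text{and}\qquad\widehat u^{(k)}(v)=\uopt(v).
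\end{equation}
\end{theorem}
\begin{proof}
Call a flat zone $P$ \emph{good} if
\begin{itemize}
\item[(i)] $|P|<n$,
\item[(ii)] $|\grad\uopt(e)|>\delta$ for all $e\in\partial P$,
\item[(iii)] $y^*_{k_0-1}\le\delta/4$ on $P$ and at all neighbours of $P$.
\end{itemize}
Let $W$ be the union of the good zones.

We first estimate $\E|V\setminus W|$. Zones violating (i) contribute $\theta(n)N$. For adjacent vertices $v,w$ consider $Y=\uopt(v)-\uopt(w)$ as a function of $u_0$. By \eqref{eq:jac}, $\partial_vY=\one_{\{w\notin P(v)\}}/|P(v)|\ge0$. Lemma \ref{lem:line} with $B=\{v\}$ and $\chi=1$ gives
\[
\Prob\bigl(w\notin P(v),\ |P(v)|<n,\ |Y|\le\delta\bigr)\le\frac{2n\delta}{\sigma\sqrt{2\pi}}\le\frac{n\delta}\sigma .
\]
There are at most $\Delta N$ ordered adjacent pairs. So zones satisfying (i) and violating (ii) contribute at most $\Delta n^2\delta N/\sigma=\varepsilon N/2$. By Proposition \ref{prop:sweep}(3), at most $C_\Delta t^2N/(\delta^2\sqrt{k_0-1})$ vertices have $y^*_{k_0-1}>\delta/4$. Each of them makes at most $\Delta+1$ zones violate (iii). By the choice of $k_0$, zones satisfying (i) and violating (iii) contribute at most $\varepsilon N/2$.

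Now let $P$ be good and let $g^*$ be an optimal flow. By (ii) and (iii), from $u^{(k_0-1)}$ on, the current gradient on each $e\in\partial P$ has modulus greater than $\delta/2$ and the sign of $\grad\uopt(e)$. Condition \eqref{eq:kkt} holds at $e$ after each update of $e$. Hence, from $g_{k_0}$ on, the flow on $\partial P$ equals $g^*$ and never changes. It follows that
\begin{equation}\label{eq:zerosum}
y_k(P)=\langle g^*-g_k,\grad\one_P\rangle=0,\qquad k\ge k_0 .
\end{equation}
On edges inside $P$ we have $|\grad u^{(k)}|\le\delta/2$. So $P$ is one of the components used to define $\widehat u^{(k)}$, and \eqref{eq:zerosum} gives $\widehat u^{(k)}=\uopt$ on $P$.

It remains to prove the rate. For $k\ge k_0$ the updates inside $P$ are those of the algorithm on the subgraph induced by $P$, with the fixed flows on $\partial P$ absorbed into the data. For the rest of the proof all functions are restricted to this subgraph. The flow $g^*$ is optimal there, because its image $\uopt$ is constant. By \eqref{eq:zerosum}, $\Gamma_k=\frac12\|y_k\|^2$ on the subgraph.

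We have $\diver(g^*-g_k)=y_k$. Decompose $g^*-g_k$ into flows along cycles and simple paths, each agreeing in sign with $g^*-g_k$ on every edge, where the paths have total weight $\frac12\|y_k\|_{\ell^1}$. Let $\pi_k$ be the sum of the path flows. On each edge $g_k+\pi_k$ lies between $g_k$ and $g^*$, and it has the same divergence as $g^*$. It is therefore an optimal flow. Each path has fewer than $n$ edges, so
\[
\|\pi_k\|\le\tfrac12\sqrt n\,\|y_k\|_{\ell^1}\le\tfrac n2\|y_k\| .
\]
Apply Proposition \ref{prop:sweep}(2) on the subgraph with the optimal flow $g_{k+1}+\pi_{k+1}$, and then part (1). This gives
\[
\|y_{k+1}\|^2\le4\Delta^2n^2\|g_{k+1}-g_k\|^2\le2\Delta^2n^2\bigl(\|y_k\|^2-\|y_{k+1}\|^2\bigr).
\]
Since $(1+x)^{-1/2}\le e^{-x/3}$ for $0\le x\le1/2$, we get $\|y_{k+1}\|\le e^{-1/(6\Delta^2n^2)}\|y_k\|$. Finally $\|y_{k_0}\|\le\delta\sqrt n/4\le\sigma$.
\end{proof}

On a family with small flat zones one can choose $n$ with $\theta(n)\le\varepsilon$ for all graphs and images. Then $k_0$ and the rate in \eqref{eq:rate} do not depend on $N$. The next proposition shows conversely that a large zone forces slow convergence.

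\begin{proposition}\label{prop:converse}
Run the parallel version with $L$ colours and $g_0=0$. Let $B$ be the ball of radius $Lk$ around $v$. Then for every $\delta>0$,
\[
\Prob\bigl(|P(v)|\ge2|B|,\ |y_k(v)|\le\delta\bigr)\le2\delta\sqrt{|B|}/\sigma .
\]
\end{proposition}
\begin{proof}
After $j$ colour classes have been processed, the flows on the edges at a vertex depend only on differences of values of $u_0$ within distance $j$ of that vertex. This follows by induction on $j$. Hence adding a constant to $u_0$ on $B$ adds the same constant to $u^{(k)}(v)$. By \eqref{eq:jac}, the Lipschitz function $Y=y_k(v)$ of $u_0$ satisfies
\[
\nabla_BY=1-\frac{|P(v)\cap B|}{|P(v)|}\ge0,
\]
and $\nabla_BY\ge1/2$ when $|P(v)|\ge2|B|$. Apply Lemma \ref{lem:line} with $\chi=1$ and $I=[-\delta,\delta]$.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\mathcal G$ have bounded degrees, and suppose that its balls of radius $r$ have at most $b(r)=e^{o(r)}$ vertices. The following are equivalent.
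\begin{itemize}
\item[(a)] $\mathcal G$ has small flat zones.
\item[(b)] For all $\tau,\varepsilon>0$ there are $k_0$ and $q\in(0,1)$ such that, for every $G\in\mathcal G$, image, enumeration and initial flow, the expected fraction of vertices $v$ with $|y_k(v)|\le\sigma q^{k-k_0}$ for all $k\ge k_0$ is at least $1-\varepsilon$.
\end{itemize}
The implication from (a) to (b) does not need the growth assumption.
\end{corollary}
\begin{proof}
Theorem \ref{thm:conv} shows that (a) implies (b). Assume (b) and use Proposition \ref{prop:converse} with $L=2\Delta$ and $\delta=\sigma q^{k-k_0}$. For $k\ge k_0$ we get
\[
\theta\bigl(2b(Lk)\bigr)\le\varepsilon+2q^{k-k_0}\sqrt{b(Lk)},
\]
and the last term tends to zero as $k\to\infty$.
\end{proof}

\section{Examples and comparisons}\label{sec:examples}
\subsection{Sharpness of the separator threshold}
\begin{theorem}\label{thm:example}
There are arbitrarily large graphs $G_H$, with degrees bounded by an absolute constant and $\kappa(r)\le C\sqrt{(\log\log r)/r}$ for all $r\ge3$, that have the following property. For $f=0$, the expected fraction of vertices in the largest flat zone tends to one as $\tau\to\infty$, uniformly in $H$.
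\end{theorem}
\begin{proof}
\emph{Construction.} There are integers $s_*,\Delta_*\ge1$ such that for every $s\ge s_*$ some graph $X$ with $s$ vertices and degrees at most $\Delta_*$ satisfies
\begin{equation}\label{eq:expander}
|\partial_XA|\ge8|A|\quad\text{whenever }A\subset X,\ |A|\le s/2 .
\end{equation}
Here $\partial_X$ is the edge boundary within $X$. Random regular graphs of large even degree will do \cite{Bollobas}. Put $s_j=\lceil s_*\sqrt{2^j\log(j+3)}\,\rceil$, so that $s_j\le s_{j+1}\le3s_j$.

Take the complete binary tree of height $H$, with leaves at height zero. Replace each node $x$ of height $j$ by such a graph $X_x$ with $s_j$ vertices. Unless $x$ is the root, join the vertices of $X_x$ to distinct vertices of the graph of its parent. This is $G_H$. Every vertex has at most three edges leaving its own $X_x$.

Let $B_x$ be the union of $X_x$ and the graphs of all descendants of $x$. It has $m_j=\sum_{i\le j}2^{j-i}s_i$ vertices, where $2^j\le m_j\le C2^j$. Deleting all edges that meet a graph of height greater than $j$ leaves components of at most $m_j$ vertices. The number of these edges is at most
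\[
C\sum_{i>j}2^{H-i}s_i\le CN\sqrt{2^{-j}\log(j+3)} .
\]
Taking the largest $j$ with $m_j\le r$ gives the bound on $\kappa(r)$. For $3\le r<m_0$ the bound follows from the degree bound.

\emph{A large zone in each $X_x$.} By scaling take $\sigma=1$, and let $t=\tau\ge16\Delta_*$. Write $u=\uopt$ and $\psi=Z-u=\diver g^*$. Call $X=X_x$ \emph{regular} if $\sum_{v\in X}Z(v)^2\le t|X|$. Suppose that $X$ is regular, so that $|Z(A)|\le\sqrt{t|A||X|}$ for $A\subset X$. If $A$ is an upper level set of $u$ within $X$, then \eqref{eq:kkt} gives
\begin{equation}\label{eq:level}
Z(A)-u(A)=\langle g^*,\grad\one_A\rangle\ge t|\partial_XA|-3t|A| .
\end{equation}
Let $\mu$ be a median of $u$ on $X$. Taking $A=\{v\in X:u(v)\ge\mu\}$, which has at least $|X|/2$ elements, gives $\mu\le\sqrt{2t}+3t\le4t$. Symmetrically $\mu\ge-4t$. Now take $A=\{v\in X:u(v)>\mu\}$. By \eqref{eq:expander} and \eqref{eq:level},
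\[
5t|A|\le\sqrt{t|A||X|}+4t|A|,
\]
so $|A|\le|X|/t$. The same holds for $\{v\in X:u(v)<\mu\}$. Hence at most $2\Delta_*|X|/t$ edges of $X$ have $\grad u\ne0$. Delete them. By \eqref{eq:expander}, the components of size at most $|X|/2$ have at most $\Delta_*|X|/t$ vertices in total. All other vertices form one component, which we call the \emph{core} of $X$. It lies in a single flat zone.

\emph{Joining the cores.} Let $x$ be a node of height $j$ other than the root. Suppose that $X_x$ and the graph of its parent are regular. Of the $s_j$ edges in $\partial B_x$, all but at most $\Delta_*(s_j+s_{j+1})/t\le s_j/4$ join the two cores. If the cores lie in different zones, these edges carry the flow $t$ in the same direction, and then $|\psi(B_x)|\ge ts_j/2$.

The residual $\psi$ is the projection of $Z$ onto a symmetric convex set. So $\psi(B_x)$ is an odd function of $Z$ with Lipschitz constant at most $\sqrt{m_j}$. By (G2),
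\[
\Prob\bigl(|\psi(B_x)|\ge ts_j/2\bigr)\le2\exp\Bigl(-\frac{t^2s_j^2}{8m_j}\Bigr)\le2(j+3)^{-ct^2}.
\]
Also $\E e^{Z(v)^2/4}=\sqrt2$, so a graph of height $j$ fails to be regular with probability at most $(\sqrt2e^{-t/4})^{s_j}\le e^{-ts_j/8}$. Follow the path from any node $x$ to the root. Except with probability at most
\[
\eta(t)=\sum_{j\ge0}\bigl(e^{-ts_j/8}+2(j+3)^{-ct^2}\bigr),
\]
all graphs on this path are regular and all their cores lie in one zone. The expected fraction of vertices outside the largest zone is thus at most $\Delta_*/t+\eta(t)$, which tends to zero as $t\to\infty$.
\end{proof}

\subsection{Comparison with higher dimensions and with noiseless data}
\begin{remark}
Let $G$ be a $d$-dimensional discrete torus with $d\ge3$, and let $f=0$. Theorem 1.2 of \cite{DYZ} implies that, for large $\tau$ and large tori, $\uopt$ takes a single value on at least $0.9N$ vertices with probability at least $0.9$. By \eqref{eq:value} distinct zones almost surely have distinct values, so this set is one zone. By symmetry $\Prob(|P(v)|\ge0.9N)\ge0.81$ for every $v$. Apply Proposition \ref{prop:converse} with $\delta=\sigma/(20\sqrt{|B|})$. For fixed $k$ and all large tori, the error of the parallel version started at zero exceeds $\sigma(2Lk+1)^{-d/2}/20$ at any given vertex with probability at least $0.7$. So for large $\tau$ the algorithm converges geometrically at typical pixels of a noisy image, but no such size-independent rate holds for noisy volumes.
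\end{remark}

\begin{remark}\label{rem:nonoise}
The noise is needed in Theorem \ref{thm:conv}. On a path made of an even number of blocks of $m$ vertices, let $u_0$ be alternately $t/m$ and $-t/m$ on the blocks. Its partial sums lie in $[0,t]$ and its sum is zero, so $u_0\in t\mathcal B_{BV^*}$ and $\uopt=0$. With two colours and $g_0=0$, the first $k$ sweeps leave $u_0$ unchanged at distance more than $2k$ from the ends of the blocks. For $m=100k$ the error is $t/(100k)$ at more than nine tenths of the vertices.
\end{remark}

\subsection{The random field Ising model}\label{sec:ising}
Identify a spin configuration with its set $S\subset V$ of plus spins. For $h\in S_V$ and $0<\beta<\infty$, the Ising measure is
\[
\nu_h(S)=\frac1{\mathcal Z(h)}\exp\bigl(\beta h(S)-\beta t|\partial S|\bigr).
\]
Put $m_v(h)=\nu_h(v\in S)$. Up to an affine normalization, the mean magnetization in the field $u_0+s$, $s\in\R$, is
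\[
\mathcal M(s)=\frac1N\sum_v\E\,m_v(u_0+s).
\]
For $\beta=\infty$ the measure $\nu_{u_0+s}$ is replaced by the point mass at the ground state, which is almost surely $\{\uopt+s>0\}$ \cite{Chambolle}.

\begin{proposition}\label{prop:ising}
For $\beta<\infty$ the formula
\[
U(h)(v)=\int_\R\bigl(m_v(h+s)-\one_{\{s>0\}}\bigr)\,ds
\]
defines a $t$-filter.
\end{proposition}
\begin{proof}
The integrand and its derivatives in $h$ decay exponentially in $|s|$, locally uniformly in $h$. So the Jacobian is
\begin{equation}\label{eq:isingjac}
K(v,w)=\int_\R\partial_wm_v(h+s)\,ds,\qquad
\partial_wm_v=\beta\Cov\bigl(\one_{\{v\in S\}},\one_{\{w\in S\}}\bigr)\in[0,\beta/4],
\end{equation}
where nonnegativity is the FKG inequality \cite{FKG}. It is symmetric, and its row sums are $\int\frac d{ds}m_v(h+s)\,ds=1$. In particular $U$ is Lipschitz.

Since $\sum_vm_v(h+s)=\beta^{-1}\frac d{ds}\log\mathcal Z(h+s)$, we have
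\begin{equation}\label{eq:mass}
U(h)(V)=\lim_{a\to\infty}\Bigl(\frac1\beta\log\frac{\mathcal Z(h+a)}{\mathcal Z(h-a)}-aN\Bigr)=h(V).
\end{equation}
This identity also holds on disconnected graphs. Let $A\subset V$, and for $v\in A$ let $d(v)$ be the number of its neighbours outside $A$. Conditioned on the decreasing event $S\subset A$, the measure $\nu_{h+s}$ is the Ising measure on the subgraph induced by $A$ with field $h+s-td$. By the FKG inequality this conditioning does not increase $m_v$. Integrating in $s$ and using \eqref{eq:mass} on the subgraph, we get $U(h)(A)\ge h(A)-t|\partial A|$.

Thus $\psi=h-U(h)$ satisfies $\psi(V)=0$ and $\psi(A)\le t|\partial A|$ for all $A$. For every $\phi\in S_V$,
\[
\langle\psi,\phi\rangle=\int_\R\psi(\{\phi>s\})\,ds\le t\int_\R|\partial\{\phi>s\}|\,ds=t\|\phi\|_{BV},
\]
so $\psi\in t\mathcal B_{BV^*}$ by \eqref{eq:ball}.
\end{proof}

\begin{theorem}\label{thm:ising}
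Let $\mathcal G$ be recurrent or satisfy \eqref{eq:lil}. Fix $t,\sigma>0$ and $\beta\in(0,\infty]$. Then the functions $\mathcal M$, for all $G\in\mathcal G$ and all images $f$, are uniformly equicontinuous on $\R$. In particular every pointwise limit of them is continuous.
\end{theorem}
\begin{proof}
Let $\delta>0$. Suppose first that $\beta<\infty$, and use the filter of Proposition \ref{prop:ising}. For $|B|\le n$, restricting the integral in \eqref{eq:isingjac} to $[s,s+\delta]$ gives
\[
\sum_{w\notin B}K(v,w)\ge m_v(u_0+s+\delta)-m_v(u_0+s)-\frac{n\beta\delta}4 .
\]
Hence $0\le\mathcal M(s+\delta)-\mathcal M(s)\le\overline\omega_n+n\beta\delta/4$.

For $\beta=\infty$, apply Lemma \ref{lem:line} to $Y=\uopt(v)$ with $B=\{v\}$ and $\chi=1$. Since $\partial_vY=1/|P(v)|$, the probability that $|P(v)|<n$ and $\uopt(v)$ lies in a given interval of length $\delta$ is at most $n\delta/\sigma$. Hence $0\le\mathcal M(s+\delta)-\mathcal M(s)\le\theta(n)+n\delta/\sigma$.

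In both cases choose $n$ by Corollary \ref{cor:small}, and then take $\delta$ small.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The residual of TV denoising is the divergence of a bounded flow, and on a recurrent graph such a flow cannot spread the noise over arbitrarily large sets. This keeps the flat zone of a typical vertex small for every image. For bounded degrees it gives the edge-by-edge algorithm a size-independent geometric rate at typical vertices. A second criterion, in terms of separators, has the sharp threshold $\sqrt{(\log\log r)/r}$.

We have not obtained a geometric condition that is both necessary and sufficient for an individual family, and we do not expect \eqref{eq:planar} to be sharp. For large $\tau$ it bounds the median size of a zone on a planar graph by $\exp(C_\Delta\tau^2)$, whereas on the square lattice with a constant image the correlation length is $\exp(\Theta(\tau^{4/3}))$ \cite{DingWirth}. It would be interesting to know whether the exponent $4/3$, and a polynomial decay of $\theta(n)$, hold on all planar graphs of bounded degree.

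\end{document}
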